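# MAXIMUM-NORM CONVERGENCE RATES OF OVERLAPPING DDMS FOR THE DUAL ROF MODEL WITH LIPSCHITZ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Tai, Wang and Yang proved that their parallel and successive overlapping domain decomposition methods (DDMs) for the dual Rudin–Osher–Fatemi (ROF) model converge in $L^2$ at the rate $O(n^{-1/2})$. We analyze the same iterations in the maximum norm. We assume a Lipschitz image on a box in two or three dimensions, a bounded initial image and exact local solves. The image assembled from the local solutions of one sweep has maximum error $O((\Delta\log(1/\Delta))^{1/3})$, where $\Delta$ is the energy decrease in that sweep. Averaging the assembled images, or selecting one by its energy decrease, gives the uniform rate $O(n^{-1}(\log n)^{1/3})$. For planar decompositions into small subdomains, this rate is optimal up to the logarithm in the worst case over initial guesses, even for a fixed smooth image.

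## 1. INTRODUCTION

Given an image $g$ on a domain $\Omega$ and a parameter $\lambda>0$, the ROF model [20] defines the restored image $u^*$ as the solution of

$$\min_{u\in BV(\Omega)}\Big\{\lambda\,TV(u)+\frac12\|u-g\|_{L^2(\Omega)}^2\Big\}.\tag{1.1}$$

One has $u^*=g-\lambda\operatorname{div}p^*$, where $p^*$ minimizes $\|g-\lambda\operatorname{div}p\|_{L^2}^2$ under the constraint $|p|\le1$; see [5]. Earlier work on domain decomposition for (1.1) falls into three groups.

- **Primal decompositions.** These split the image itself, as in [10]. Their limits need not solve (1.1); see [13].
- **Dual decompositions.** Chang, Tai, Wang and Yang [8] split the dual constraint by a partition of unity. In the continuous setting they proved the energy rate $O(n^{-1})$, and hence $\|u^n-u^*\|_{L^2}\le Cn^{-1/2}$. Park [17] proved linear decay down to a threshold for a related additive method. Hilb and Langer [11] improved the constant and allowed inexact solves and more general models. Sharp abstract contraction estimates for successive corrections are given in [19].
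- **Accelerated decompositions.** The energy rate $O(n^{-2})$ has been obtained for discretized problems by adding momentum [14, 15]; see also [18].

These estimates measure the error in the mean square. They do not exclude a large error on a small set, such as a seam between subdomains. We are not aware of a published maximum-norm estimate for the algorithms of [8].

We prove such estimates for Lipschitz data on boxes of dimension $d=2,3$, starting from a bounded image. The iterations are unchanged, and no nondegeneracy of $u^*$ is assumed. The averaged or selected output converges uniformly at the rate $n^{-1}(\log n)^{1/3}$. This does not follow from an $L^2$ estimate by interpolation: even for uniformly Lipschitz errors, an $L^2$ rate $n^{-1}$ gives only the uniform rate $n^{-2/(d+2)}$.

There are two difficulties. First, the subdomains exchange fluxes, so the maximum principle for the local problems gives no contraction of the error. Second, the dual solution is not unique, and the flux error need not be small. We show that the flux error matters only in the thin gaps between level surfaces of different local solutions. There it can be absorbed, up to a term quadratic in the volume of the gaps. An iteration over gray levels then gives the pointwise bound.

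Several tools are borrowed. Comparing neighboring ROF level surfaces as graphs is an idea of Caselles, Chambolle and Novaga [4]. Curvature bounds were used to prove convergence of level sets under vanishing noise in [7, 12]. The level iterations follow De Giorgi [9], and the last step uses a logarithmic inequality of Brezis–Gallouet type [2].

Section 2 recalls the algorithms. Section 3 states and proves the main result. Section 4 gives the lower bound, and Section 5 concludes.

## 2. THE OVERLAPPING DOMAIN DECOMPOSITION ALGORITHMS

### 2.1. General setup

Let $\Omega\subset\mathbb R^d$ be a box. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\|\cdot\|_r$ for the $L^r$ norm. Set

$$K=\{p\in H_0(\operatorname{div};\Omega):|p|\le1\},\qquad u(p)=g-\lambda\operatorname{div}p,\qquad D(p)=\|u(p)\|^2 .$$

Fix a minimizer $p^*$ of $D$ on $K$, so that $u^*=u(p^*)$.

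As in [8], the overlapping subdomains are grouped into $M$ color classes $\Omega_j$, with overlap $\delta$. We are given Lipschitz functions $\theta_j$ with

$$\theta_j\ge0,\qquad\sum_{j=1}^M\theta_j=1,\qquad\operatorname{supp}\theta_j\subset\overline{\Omega}_j,\qquad\|\nabla\theta_j\|_\infty\le C_0/\delta .$$

The local constraint sets are $K_j=\{q\in H_0(\operatorname{div};\Omega):|q|\le\theta_j\}$.

### 2.2. Formulation of DDMs

Start from $p^0\in K$. Given $p=p^n$, choose for $j=1,\dots,M$ any

$$\hat q_j\in\operatorname*{arg\,min}_{q\in K_j}D(p_{j-1}+q-\theta_jp),\qquad r_j=\hat q_j-\theta_jp,\tag{2.1}$$

and put $p^{n+1}=p+\alpha\sum_jr_j\in K$. The two algorithms of [8] differ in the choice of $p_{j-1}$.

**Algorithm I (parallel).** Take $0<\alpha\le1/M$ and $p_{j-1}=p$.

**Algorithm II (successive).** Take $0<\alpha\le1$ and $p_{j-1}=p+\alpha\sum_{i<j}r_i$.

Write

$$u^n=u(p^n),\qquad\zeta^n=D(p^n)-D(p^*),\qquad\Delta^n=D(p^n)-D(p^{n+1}).$$

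The $j$th solve produces the *local image* $v_j^n=u(p_{j-1}+r_j)$. Let $j(x)$ be the first index maximizing $\theta_j(x)$. The *assembled image* is

$$\tilde u^n(x)=v^n_{j(x)}(x).$$

This is the assembly used in restricted additive Schwarz methods [3]. Here it serves only as output and needs no further solve. Finally, let

$$\bar u^n=\frac1n\sum_{k=n}^{2n-1}\tilde u^k,\qquad k(n)\in\operatorname*{arg\,min}_{n\le k<2n}\Delta^k .$$

## 3. CONVERGENCE RATE ANALYSIS

### 3.1. Main result

Constants $C,c>0$ may depend on $\Omega$, $\lambda$, $\alpha$, $M$, $C_0/\delta$ and on upper bounds for $\|g\|_{W^{1,\infty}}$ and $\|u^0\|_\infty$. They do not depend on $n$ or on the choices in (2.1). Put

$$\omega(r)=\big(r\log(e+1/r)\big)^{1/3},\qquad\omega(0)=0 .$$

**Theorem 3.1.** *Let $d\in\{2,3\}$, let $g$ be Lipschitz, and let $u^0$ be bounded (for example, $p^0=0$). The following hold for Algorithms I and II.*

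*(i) For every $n\ge0$,*

$$\|\tilde u^n-u^*\|_\infty\le\max_j\|v_j^n-u^*\|_{L^\infty(\{\theta_j\ge1/(2M)\})}\le C\,\omega(\Delta^n).\tag{3.1}$$

*(ii) For $n\ge1$, we have $\|u^n-u^*\|^2\le\zeta^n\le Cn^{-2}$.*

*(iii) For $n\ge2$,*

$$\|\bar u^n-u^*\|_\infty+\|\tilde u^{k(n)}-u^*\|_\infty\le C\,\frac{(\log n)^{1/3}}{n}.\tag{3.2}$$

*(iv) For $n\ge2$ and each $\beta\in(0,1/d)$,*

$$\|\tilde u^n-u^*\|_\infty\le C\,\frac{(\log n)^{1/3}}{n^{2/3}},\qquad\|u^n-u^*\|_\infty\le C_\beta\,n^{-\beta}.$$

The proof is given in Subsections 3.3–3.5.

*Remark 3.1.* The number $\Delta^n$ is computed during the iteration, so (3.1) gives a stopping rule. By (ii), the test $\Delta^n\le\tau$, with $\tau\le1$, is met within $C\tau^{-1/3}$ sweeps. Uniform accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-1}(\log(1/\varepsilon))^{1/3})$ sweeps.

*Remark 3.2.* Section 4 shows that the powers of $n$ in (ii) and (iii) cannot be improved in general. We do not claim that the rates in (iv) are optimal.

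### 3.2. Some lemmas

**Reflection.** Reflect $\Omega$ in its faces to obtain a flat torus $\mathbb T$ made of $2^d$ copies. Extend scalars evenly and vector fields equivariantly, so that normal components are odd. Fields in $H_0(\operatorname{div};\Omega)$ correspond exactly to equivariant fields in $H(\operatorname{div};\mathbb T)$.

Averaging a competitor over the reflections preserves the constraints and does not increase $D$. Hence $p^*$ and the solutions of (2.1) remain minimizers on $\mathbb T$. We work on $\mathbb T$ for the rest of this section.

On $\mathbb T$, the map $g\mapsto u^*$ preserves order (see, e.g., [6]) and commutes with translations and with adding constants. Thus $u^*$ has the same supremum and Lipschitz bounds as $g$. Optimality gives $(u^*,\operatorname{div}p^*)=\int|\nabla u^*|$. So for $p\in K$,

$$D(p)-D(p^*)=\|u(p)-u^*\|^2+2\lambda\int\big(|\nabla u^*|+p\cdot\nabla u^*\big),\tag{3.3}$$

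and the last integrand is nonnegative.

**Traces and regularity.** Let $|z|\le1$ with $\operatorname{div}z$ locally bounded, and let $G$ have locally finite perimeter and outer normal $\nu$. By the Gauss–Green formula, the normal components of the mollifications of $z$ converge weakly* on the reduced boundary. The limit is the normal trace $z\cdot\nu$ of [1]. It satisfies the Gauss–Green formula, and it agrees on common parts of equally oriented boundaries. Put

$$\sigma_z=1-z\cdot\nu\ge0 .$$

We say that $z$ *calibrates* $G$ in an open set $O$ if $\sigma_z=0$ there. If also $|\operatorname{div}z|\le\Lambda$, the Gauss–Green formula shows that $G$ is a $\Lambda$-minimizer of the perimeter $P$ in $O$. This means

$$P(G;B)\le P(G';B)+\Lambda|G\triangle G'|\quad\text{whenever }G\triangle G'\Subset B\Subset O .$$

We use the following standard consequence of the compactness and regularity theorems for such sets [16, Chapters 21, 26, 28].

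**(R)** *For $d\le7$, a $\Lambda$-minimizer has an open representative with $C^1$ boundary. Given $\Lambda,\rho',\eta>0$, there is $\rho''>0$ with the following property. If $G$ is a $\Lambda$-minimizer in $B(x,\rho')$ and $x\in\partial G$, then in $B(x,\rho'')$ the set $G$ is a subgraph of slope at most $\eta$ over its tangent plane at $x$.*

We always use this representative.

**One sweep.** Fix $n$ and omit it from the notation. Put

$$u_{j-1}=u(p_{j-1}),\qquad e_j=u_{j-1}-v_j=\lambda\operatorname{div}r_j,$$

$$E^t=\{u>t\},\qquad E_j^t=\{v_j>t\},\qquad F^t=\{u^*>t\},\qquad Z^t=\bigcup_j(E_j^t\triangle E^t).$$

Boundary integrals with weight $\theta_j$ are taken over the reduced boundary in $\{\theta_j>0\}$. The residual at gray level $t$ is

$$\mu(t)=\sum_j\Big(\int_{E_j^t\triangle E^t}|u-t|+\lambda\int_{\partial E_j^t}\theta_j\sigma_p\Big).$$

**Lemma 3.1.** *The images $u$, $u_{j-1}$ and $v_j$ are bounded by $\|u^0\|_\infty$. There is $\Lambda\le C$ such that $|\operatorname{div}p|,|\operatorname{div}\hat q_j|\le\Lambda$ and, for every $t$:*

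- *$E_j^t$ is a $\Lambda$-minimizer in $O_j=\{\theta_j>1/(8M)\}$;*
- *$F^t$ is calibrated by $p^*$ and is a $\Lambda$-minimizer in $\mathbb T$.*

*Moreover,*

$$\int_{\mathbb R}\mu(t)\,dt+\sum_j\big(\|e_j\|^2+\|v_j-u\|^2\big)\le C\Delta,\qquad\zeta\le C\sqrt\Delta .\tag{3.4}$$

*Proof.* For $v\in L^2$ we have

$$J_j(v):=\sup_{q\in K_j}(v,\operatorname{div}q)=\int_{\{\theta_j>0\}}\theta_j|Dv| .$$

Indeed, for $q\in K_j$ the fields $\min\{1,(\theta_j/\epsilon-1)_+\}\,q$ converge to $q$ in $H(\operatorname{div})$ as $\epsilon\to0$, because $|q|\le\theta_j$. So it suffices to test with fields compactly supported in $\{\theta_j>0\}$. The same cutoff justifies the weighted Gauss–Green formulas below.

Optimality in (2.1) says that $(v_j,\operatorname{div}\hat q_j)=J_j(v_j)$. By the coarea and layer-cake formulas,

$$\int_{E_j^t}\operatorname{div}\hat q_j=J_j(1_{E_j^t})=\int_{\partial E_j^t}\theta_j\tag{3.5}$$

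for almost every $t$. Lower semicontinuity along $t_i\downarrow t$ extends this to every $t$.

Since $\theta_jp\in K_j$, it follows that $\int_{E_j^t}(u_{j-1}-v_j)\ge0$. Taking $t=\operatorname{ess\,sup}u_{j-1}$ gives $v_j\le t$. The lower bound is symmetric. All relaxed updates are convex combinations, so induction bounds every image by $\|u^0\|_\infty$.

Consequently $\operatorname{div}p$ and $\operatorname{div}\hat q_j=e_j/\lambda+\operatorname{div}(\theta_jp)$ are bounded. By (3.5), the field $\hat q_j/\theta_j$ calibrates $E_j^t$, and its divergence is bounded on $O_j$. The same argument with weight $1$ applies to $p^*$ and $F^t$.

Next, (3.5) gives

$$\lambda\int_{\mathbb R}\int_{\partial E_j^t}\theta_j\sigma_p\,dt=(v_j,e_j)\ge0 .$$

For both algorithms, convexity of $D$ gives

$$\Delta\ge\alpha\sum_j\big(\|u_{j-1}\|^2-\|v_j\|^2\big)=\alpha\sum_j\big(\|e_j\|^2+2(v_j,e_j)\big).$$

Also $\|v_j-u\|\le\sum_i\|e_i\|$ and $\int_{\mathbb R}\int_{E_j^t\triangle E^t}|u-t|\,dt=\frac12\|v_j-u\|^2$. This proves the first part of (3.4).

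Finally, let $b_j=\lambda\operatorname{div}(\theta_j(p^*-p))$. These functions are bounded and sum to $u-u^*$. Optimality gives $(v_j,b_j)\le(v_j,e_j)$. Since $\Delta\le\zeta^0\le C$,

$$\zeta\le2(u,u-u^*)\le2\sum_j\big((v_j,e_j)+\|u-v_j\|\,\|b_j\|\big)\le C\sqrt\Delta .\qquad\square$$

The next lemma shows that surfaces nearly calibrated by one field are graphs in common coordinates.

**Lemma 3.2.** *Given $\Lambda,\rho_1>0$, there are $0<\rho<\min\{\rho_1,1/2\}$ and $\sigma_0>0$ with the following property. Let $|p|\le1$ and $|\operatorname{div}p|\le\Lambda$. Consider a family of $\Lambda$-minimizers $G$ in $B(x_0,\rho_1)$, each with $\int_{\partial G\cap B(x_0,\rho_1)}\sigma_p\le\sigma_0$. Then there are orthonormal coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ centered at $x_0$ such that, in*

$$Q=\{|x|<\rho,\ |y|<\rho\},$$

*each $G$ equals $\{y<\gamma_G(x)\}$ for a $1$-Lipschitz function $\gamma_G$ with values in $[-\rho,\rho]$.*

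*Proof.* If $\partial G$ misses $B(x_0,2\rho)$, take $\gamma_G=\pm\rho$. By (R), for small $\rho$ each remaining set is a subgraph of slope at most $1/100$ in $B(x_0,10\rho)$. It suffices to show that the normals of any two of them, at points of $B(x_0,2\rho)$, differ by at most $1/100$. We can then take one such normal as the vertical direction and truncate the graphs at heights $\pm\rho$.

Suppose this fails along a sequence with $\rho\to0$ and $\sigma_0=\rho^d$. Magnify by $1/\rho$. By (R), a subsequence of the two sets converges to half-spaces $H,H'$ with different normals. The fields converge weakly* to a divergence-free field $z$ with $|z|\le1$.

Passing to the limit in the Gauss–Green formula shows that $z$ calibrates $H$ and $H'$. In particular $\partial H\ne\partial H'$. The field also calibrates $H\cap H'$ and $H\cup H'$, so both minimize perimeter in $\mathbb R^d$. But one of them is a wedge, a slab or the complement of a slab, and none of these minimizes perimeter. $\square$

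We now estimate a field in the gap between two graphs. Let $\gamma_0\le\gamma_1$ be $1$-Lipschitz functions as in Lemma 3.2, and put

$$w=\gamma_1-\gamma_0,\qquad\gamma_\tau=\gamma_0+\tau w,\qquad G=\{\gamma_0<y<\gamma_1\}\subset Q .$$

Let $\mathbf n$ be the upward unit normal of the graphs $\gamma_\tau$, $0\le\tau\le1$. Let $\Sigma$ be the union of the graphs of $\gamma_0$ and $\gamma_1$ over $\{w>0\}$, both oriented upward. For a Lipschitz function $0\le\xi\le1$ compactly supported in $Q$, define the Lipschitz functions

$$\underline\xi(x)=\min_{\gamma_0(x)\le y\le\gamma_1(x)}\xi(x,y),\qquad f=\underline\xi^{\,4}w .$$

**Lemma 3.3.** *Let $|z|\le1$ with $\operatorname{div}z$ bounded, let $\kappa$ be Lipschitz, and put*

$$R=\int_\Sigma\xi^8\sigma_z+\int_G|\operatorname{div}z-\kappa| .$$

*Then $\|w\|_\infty^d\le C|G|$ and, for every $\eta>0$,*

$$\|\nabla f\|^2\le C(R+|G|^2),\qquad\int_G\xi^7|z-\mathbf n|\le\eta R+C_\eta|G|^2 .\tag{3.6}$$

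*The constants depend only on $\rho$, on the Lipschitz constants of $\xi$ and $\kappa$, and on $\eta$ where indicated.*

*Proof.* The first bound holds because $w$ is Lipschitz, $w\le2\rho$ and $\int w=|G|$. To prove (3.6), we may assume by mollification that $z$ is smooth. Set

$$S_\tau(x)=\sqrt{1+|\nabla\gamma_\tau|^2}-z(x,\gamma_\tau)\cdot(-\nabla\gamma_\tau,1)\ \ge\ \tfrac12|z-\mathbf n|^2(x,\gamma_\tau),$$

$$X=\int_{\{w>0\}}\underline\xi^{\,8}\Big(\int_0^1S_\tau\,d\tau+|\nabla w|^2\Big)dx,\qquad T=\int\underline\xi^{\,6}w^2\,dx .$$

Consider the weighted flux $V(\tau)=\int\underline\xi^{\,8}z(x,\gamma_\tau)\cdot(-\nabla\gamma_\tau,1)\,dx$. The divergence theorem gives

$$V(\tau)-(1-\tau)V(0)-\tau V(1)=\int_G\big(1_{\{y<\gamma_\tau\}}-\tau\big)\big(\underline\xi^{\,8}\operatorname{div}z+\nabla\underline\xi^{\,8}\cdot z\big).$$

The first factor has mean zero on each vertical segment. We may therefore subtract $\kappa(x,\gamma_0)$ from $\operatorname{div}z$, and $\mathbf n(x,\gamma_0)$ from $z$. On such a segment, $\kappa$ varies by at most $Cw$ and $\mathbf n$ by at most $C|\nabla w|$. By the Cauchy–Schwarz inequality, the right side has absolute value at most $R+CT+C\sqrt{TX}$.

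Uniform convexity of the area integrand on bounded slopes gives

$$\sqrt{1+|\nabla\gamma_\tau|^2}\le(1-\tau)\sqrt{1+|\nabla\gamma_0|^2}+\tau\sqrt{1+|\nabla\gamma_1|^2}-c\,\tau(1-\tau)|\nabla w|^2 .$$

Multiply by $\underline\xi^{\,8}$, integrate in $x$, subtract the fluxes, and integrate in $\tau$. The contributions of $\{w=0\}$ cancel. We obtain $cX\le2R+CT+C\sqrt{TX}$, and hence

$$X+\|\nabla f\|^2\le C(R+T).$$

The function $f$ has compact support in a ball of dimension $d-1\le2$. The Cauchy–Schwarz and Sobolev inequalities give

$$T=\int f^{3/2}w^{1/2}\le\|f\|_3^{3/2}|G|^{1/2}\le C(R+T)^{3/4}|G|^{1/2}.$$

By Young's inequality, $T\le\eta'R+C_{\eta'}|G|^2$ for every $\eta'>0$. This proves the first part of (3.6).

On $G$ we have $\xi\le\underline\xi+Cw$. Therefore

$$\int_G\xi^7|z-\mathbf n|\le C\sqrt{TX}+C\int w^8\le C\sqrt{T(R+T)}+C|G|^2 .$$

Young's inequality and a small choice of $\eta'$ finish the proof. $\square$

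To combine the subdomains, we use a second partition of unity:

$$\xi_j=\frac{(\theta_j-\frac1{4M})_+}{\big(\sum_i(\theta_i-\frac1{4M})_+^8\big)^{1/8}},\qquad\chi_j=\xi_j^8 .$$

The $\xi_j$ are Lipschitz, $\sum_j\chi_j=1$ and $\chi_j\le4M\theta_j$. Also $\xi_j\ge c$ where $\theta_j\ge1/(2M)$.

For $s\le t$, abbreviate $F=F^s$, $E_j=E_j^t$ and $Z=Z^t\setminus F$. Define

$$Y(s,t)=\sum_j\Big(\int_{E_j\setminus F}\chi_j|u-u^*|+\lambda\int_{\partial E_j\setminus\overline F}\chi_j(\sigma_p+\sigma_{p^*})+\lambda\int_{\partial F\cap E_j}\chi_j\sigma_p\Big).$$

The normals are the outer normals of $E_j$ and $F$, respectively. The next lemma is the key estimate.

**Lemma 3.4.** *There is $c_0>0$ such that, if $\Delta\le c_0$, $\mu(t)\le c_0$ and $s\le t$, then*

$$Y(s,t)\le C\big(\mu(t)+|Z^t\setminus F^s|^2\big).\tag{3.7}$$

*Proof.* Choose $\rho_1$ so that the $2\rho_1$-neighborhood of $\operatorname{supp}\xi_j$ lies in $O_j$ for every $j$. By (3.3), (3.4) and the calibration of $F$,

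$$\lambda\int_{\partial F}\sigma_p=\int_F(u-u^*)\le C\Delta^{1/4},\qquad\lambda\int_{\partial E_j\cap O_j}\sigma_p\le8M\mu(t).$$

For small $c_0$, Lemma 3.2 therefore applies at every center $x_0$. The family consists of $F$ and those $E_j$ for which $\operatorname{supp}\xi_j$ meets $B(x_0,\rho)$.

Apply the Gauss–Green formula to $\lambda\chi_j(p^*-p)$ on $E_j\setminus F$:

$$\int_{E_j\setminus F}\big(\chi_j(u-u^*)+\lambda\nabla\chi_j\cdot(p^*-p)\big)=\lambda\int_{\partial E_j\setminus\overline F}\chi_j(\sigma_p-\sigma_{p^*})-\lambda\int_{\partial F\cap E_j}\chi_j\sigma_p .$$

On $E_j\setminus F$ we have $(u^*-u)_+\le(t-u)_+$, whose integral over $E_j$ is at most $\mu(t)$. Summing over $j$ gives

$$Y\le C\mu(t)+\lambda\int_{\mathbb T\setminus F}\Big|\sum_j1_{E_j}\nabla\chi_j\Big|\,|p-p^*| .$$

Since $\sum_j\nabla\chi_j=0$, the sum over the indices with $x\in E_j$ is the negative of the sum over the other indices. We also have $|\nabla\chi_j|\le C\xi_j^7$. Using the smaller of the two resulting bounds,

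$$Y\le C\mu(t)+C\sum_{i\ne j}\int_{Z_{ij}}\min(\xi_i,\xi_j)^7|p-p^*|,\qquad Z_{ij}=E_i\setminus(E_j\cup F)\subset Z .\tag{3.8}$$

Cover $\mathbb T$ by a fixed finite family of balls of radius $\rho/4$. For each ball, take a Lipschitz cutoff equal to $1$ on it and supported in its double. Let $\xi$ be this cutoff times $\min(\xi_i,\xi_j)$. If $\xi\not\equiv0$, then in the corresponding cylinder $Z_{ij}$ is, up to a null set, the gap between

$$\gamma_0=\max(\gamma_{E_j},\gamma_F)\quad\text{and}\quad\gamma_1=\max(\gamma_{E_i},\gamma_0).$$

Inside the cylinder, the upper side of this gap lies in $\partial E_i\setminus\overline F$. Its lower side lies in $(\partial E_j\setminus\overline F)\cup(\partial F\cap E_i)$. Since $\xi^8\le\min(\chi_i,\chi_j)$, and $\sigma_{p^*}=0$ on $\partial F$,

$$\int_\Sigma\xi^8(\sigma_p+\sigma_{p^*})\le CY .$$

Apply Lemma 3.3 to $z=p^*$ with $\kappa=(g-u^*)/\lambda$, and to $z=p$ with $\kappa=(g-t)/\lambda$. In the first case $\operatorname{div}z=\kappa$. In the second, $\int_{Z_{ij}}|\operatorname{div}z-\kappa|\le\mu(t)/\lambda$. The field $\mathbf n$ is the same in both cases, so

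$$\int_{Z_{ij}}\xi^7|p-p^*|\le C\eta\,(Y+\mu(t))+C_\eta|Z|^2 .$$

Sum over the balls and the pairs, and insert the result in (3.8). Since $Y$ is finite, a small choice of $\eta$ proves (3.7). $\square$

A point of $E^t\setminus(F^s\cup Z^t)$ lies in every $E_j^t$ and satisfies $u-u^*\ge u-s$. Hence

$$\int_{E^t\setminus(F^s\cup Z^t)}(u-s)\le Y(s,t).\tag{3.9}$$

The last lemma of this subsection selects levels at which the right side of (3.7) is small.

**Lemma 3.5.** *Fix $s$ and put $a(t)=|E^t\setminus F^s|$. Let $m,h>0$ and suppose that $\int_{t_0}^{t_0+h}\mu\le mh^2$. Then some $t\in(t_0,t_0+h)$ satisfies*

$$\mu(t)\le6mh,\qquad|Z^t\setminus F^s|\le18\sqrt{m\,(a(t_0)+m)} .$$

*Proof.* Let $b=\frac h2\sqrt{m/(a(t_0)+m)}\le h/2$. We have

$$|Z^t\setminus F^s|\le\mu(t)/b+|\{|u-t|\le b\}\setminus F^s| .$$

Average over $t\in(t_0+h/2,t_0+h)$. For these $t$, the last set is contained in $E^{t_0}\setminus F^s$. The average is therefore at most

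$$\frac2h\Big(\frac{mh^2}b+2b\,a(t_0)\Big)\le6\sqrt{m\,(a(t_0)+m)} .$$

The average of $\mu$ is at most $2mh$. Markov's inequality gives a level satisfying both bounds. $\square$

### 3.3. Proof of Theorem 3.1 (i)

All images are bounded, so we may assume that $\Delta$ is small. If $\Delta=0$, then (3.3) and (3.4) give $v_j=u=u^*$. Otherwise put

$$N=\lceil\log_2(1/\Delta)\rceil,\qquad\varepsilon=(AN\Delta)^{1/3},$$

where $A\ge1$ is fixed below. Write the first bound in (3.4) as $\int\mu\le C_1\Delta$. Fix $s\in\mathbb R$, and let $a$ be the nonincreasing function of Lemma 3.5. By (3.7) and (3.9),

$$a(t)\le|Z^t\setminus F^s|+\frac C\varepsilon\big(\mu(t)+|Z^t\setminus F^s|^2\big)\quad\text{if }t\ge s+\varepsilon\text{ and }\mu(t)\le c_0 .\tag{3.10}$$

Every level selected below has $\mu(t)\le C\varepsilon^2$, which is at most $c_0$ for small $\Delta$.

**Step I: the error set has small volume.** Divide $(s+\varepsilon,s+2\varepsilon)$ into $2N$ intervals of length $h=\varepsilon/(2N)$. On at least $N$ of them, the integral of $\mu$ is at most $C_1\Delta/N$. On each such interval $(t_0,t_0+h)$, Lemma 3.5 applies with $m=4C_1\varepsilon/A$. Then (3.10) gives

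$$a(t_0+h)\le18\sqrt{m(a(t_0)+m)}+\frac{Cm}\varepsilon\big(h+a(t_0)+m\big)\le\frac12a(t_0)+C\varepsilon ,$$

provided $A$ is a sufficiently large constant. Consequently

$$a(s+2\varepsilon)\le2^{-N}|\mathbb T|+C\varepsilon\le C\varepsilon .$$

**Step II: a level with small residual.** Apply Lemma 3.5 on $(s+2\varepsilon,s+3\varepsilon)$, with $h=\varepsilon$ and $m=C_1\Delta/\varepsilon^2\le C\varepsilon/N$. This gives a level $t$ with $\mu(t)+|Z^t\setminus F^s|^2\le C\varepsilon^2/N$. By (3.7) and (3.10),

$$Y(s,t)\le\frac{C\varepsilon^2}N,\qquad|E_j^t\setminus F^s|\le a(t)+|Z^t\setminus F^s|\le\frac{C\varepsilon}{\sqrt N}.\tag{3.11}$$

**Step III: the error set is thin.** Let $x_0\in E_j^t\setminus F^s$ satisfy $\theta_j(x_0)\ge1/(2M)$. Use the cylinder of Lemma 3.2 centered at $x_0$, with

$$\gamma_0=\gamma_{F^s},\qquad\gamma_1=\max(\gamma_{E_j^t},\gamma_0).$$

Let $\xi$ be $\xi_j$ times a cutoff equal to $1$ at $x_0$. Apply Lemma 3.3 with $z=p^*$ and $\kappa=\operatorname{div}p^*$. Then $R\le CY(s,t)$, so (3.11) gives

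$$\|\nabla f\|\le C\varepsilon/\sqrt N,\qquad\|w\|_\infty\le C\varepsilon^{1/d}.$$

If $d=2$, then $f$ is a function of one variable, and $\|f\|_\infty\le C\varepsilon$ follows. If $d=3$, use

$$|f(x)|\le\frac1{2\pi}\int\frac{|\nabla f(x')|}{|x-x'|}\,dx'$$

and split the integral at $|x-x'|=\varepsilon$. Since $\log(1/\varepsilon)\le N$,

$$\|f\|_\infty\le C\varepsilon\|\nabla f\|_\infty+C\|\nabla f\|\sqrt{\log(1/\varepsilon)}\le C\varepsilon .$$

On the vertical line through $x_0$ we have $\underline\xi\ge\xi(x_0)-C\|w\|_\infty\ge c$. So $w\le C\varepsilon$ on that line. The lower endpoint of the segment has $\xi>0$, so it lies inside $Q$ and belongs to $\partial F^s$. As $u^*$ is Lipschitz, $u^*(x_0)\ge s-C\varepsilon$. The same inequality is immediate for $x_0\in F^s$.

We have shown that, almost everywhere on $\{\theta_j\ge1/(2M)\}$,

$$v_j>s+3\varepsilon\quad\Longrightarrow\quad u^*\ge s-C\varepsilon .$$

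Letting $s$ range over the rationals gives $v_j-u^*\le C\varepsilon$ there. Changing the signs of $g$ and of all fields gives the opposite inequality. Since $\varepsilon\le C\omega(\Delta)$ and $\theta_{j(x)}(x)\ge1/M$, this proves (3.1). $\square$

### 3.4. Proof of Theorem 3.1 (ii) and (iii)

Put

$$\Phi(t)=\int\big((u-t)_+-(u^*-t)_+\big)=\int_{E^t\triangle F^t}|u-t|+\lambda\int_{\partial F^t}\sigma_p .$$

Since $\int u=\int u^*$, we have $\zeta=2\int_{\mathbb R}\Phi$. Also $\Phi(t)\le\|u-u^*\|_1\le C\sqrt\zeta$.

Suppose that $\Delta\le c_0$. We claim that, for almost every $t$,

$$\Phi(t)\le C\big(\mu(t)+|Z^t|^2\big).\tag{3.12}$$

This is clear if $\mu(t)>c_0$, because $\Phi$ is bounded. Otherwise, (3.7) and (3.9) with $s=t$ bound both

$$\int_{E^t\setminus F^t}|u-t|\qquad\text{and}\qquad\sum_j\int_{\partial F^t\cap E_j^t}\chi_j\sigma_p$$

by the right side of (3.12). For all but countably many $t$, changing signs replaces the level sets by their complements. This gives the same bounds on $F^t\setminus E^t$ and on $\partial F^t\setminus\overline{E_j^t}$. The remaining integrals, over $\partial F^t\cap\partial E_j^t$, are at most $C\mu(t)$, since the orientations agree there by Lemma 3.2. This proves (3.12).

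The two bounds for $\Phi$ together give $\Phi(t)\le C\mu(t)+C|Z^t|\,\zeta^{1/4}$. Moreover,

$$\int_{\mathbb R}|Z^t|\,dt\le\sum_j\|v_j-u\|_1\le C\sqrt\Delta .$$

Hence $\zeta\le C\Delta+C\sqrt\Delta\,\zeta^{1/4}$. As $\zeta$ is bounded, it follows that

$$\zeta^n-\zeta^{n+1}=\Delta^n\ge c\,(\zeta^n)^{3/2}.$$

After decreasing $c$, this also holds when $\Delta^n>c_0$. As long as $\zeta^{n+1}>0$, convexity of $r\mapsto r^{-1/2}$ gives $(\zeta^{n+1})^{-1/2}-(\zeta^n)^{-1/2}\ge c/2$. Summing and using (3.3) proves (ii).

By (ii), the mean of $\Delta^k$ over $n\le k<2n$ is at most $Cn^{-3}$, and so is $\Delta^{k(n)}$. The function $\omega$ is increasing and concave. Thus (3.1) and Jensen's inequality prove (iii). $\square$

### 3.5. Proof of Theorem 3.1 (iv)

The bound for $\tilde u^n$ follows from (3.1) and $\Delta^n\le\zeta^n$. For $u^n$ we must also control $v_j$ where $\theta_j$ is small.

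**Lemma 3.6.** *Given $\beta\in(0,1/d)$ and $L>0$, there is $C_2$ with the following property. Let $k>0$ satisfy $k\ge C_2\zeta^{\beta/2}$, and let $\psi\ge0$ be Lipschitz with $\|\nabla\psi\|_\infty\le Lk$. If $u_{j-1}\le u^*+\psi$, then $v_j\le u^*+\psi+2k$.*

*Proof.* The images are bounded, so we may assume $k\le C$. Put

$$b=u^*+\psi,\qquad k_i=(2-2^{-i})k,\qquad\Psi_i=(v_j-b-k_i)_+,\qquad U_i=\{\Psi_i>0\}.$$

Let $H=|\nabla u^*|+p\cdot\nabla u^*$. By (3.3), $0\le H\le C$ and $\int H\le C\zeta$.

Optimality of $\hat q_j$ and submodularity of the weighted total variation give

$$(\Psi_i,\operatorname{div}\hat q_j)\ge J_j(v_j)-J_j(\min\{v_j,b+k_i\})\ge J_j(b+\Psi_i)-J_j(b).$$

The absolutely continuous part of $D\Psi_i$ vanishes outside $U_i$. The right side is therefore bounded below by each of

$$J_j(\Psi_i)-2\int_{U_i}\theta_j|\nabla b|\qquad\text{and}\qquad(\Psi_i,\operatorname{div}(\theta_jp))-\int_{U_i}\theta_j\big(|\nabla b|+p\cdot\nabla b\big).$$

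The second bound is pointwise for smooth $p$ and follows in general by mollification.

The first bound gives $J_j(\Psi_i)\le C\|\Psi_i\|_1+C\int_{U_i}\theta_j$. Since $-\lambda\operatorname{div}r_j=v_j-u_{j-1}\ge k$ on $U_i$, the second gives $k\|\Psi_i\|_1\le C\int_{U_i}\theta_j(H+k)$. The Sobolev inequality for $\theta_j\Psi_i\in BV(\mathbb T)$ now yields

$$G_i:=\|\theta_j\Psi_i\|_{d/(d-1)}+\|\Psi_i\|_1\le\frac Ck\int_{U_i}\theta_j(H+k).$$

On $U_{i+1}$ we have $\Psi_i\ge2^{-i-1}k$. Also $k^2|U_0|\le\|e_j\|^2\le C\zeta$. Thus

$$\int_{U_{i+1}}(H+k)^d\le C\min\{\zeta,\ 2^iG_i/k\}.$$

By Hölder's inequality, for any $\tau\in(0,1)$,

$$G_{i+1}\le C\,2^ik^{-2}G_i\min\{\zeta,2^iG_i/k\}^{1/d}\le C\,4^i\,k^{-2-\tau/d}\zeta^{(1-\tau)/d}\,G_i^{1+\tau/d}.$$

Choose $\tau$ with $(1-\tau)/(2d+\tau)=\beta/2$. Then $k^{-2-\tau/d}\zeta^{(1-\tau)/d}\le C_2^{-2-\tau/d}$. Since $G_0\le C$, for large $C_2$ induction gives $G_i\le4^{-id/\tau}G_0\to0$. Hence $v_j\le b+2k$. $\square$

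Let $m_n=\|u^n-u^*\|_\infty$ and $\phi_j=\min\{1,(2M\theta_j-1)_+\}$. At every point, some $\phi_j$ equals $1$. We may assume $\zeta^n>0$. Take

$$k=\frac{\alpha m_n}{4M}+C_3(\zeta^n)^{\beta/2}.$$

For large $C_3$, (3.1) gives $v_j\le u^*+k$ on $\{\phi_j>0\}$, because $\beta/2<1/3$.

For Algorithm I, combine this with Lemma 3.6 for $\psi=m_n$. We get

$$v_j\le u^*+(1-\phi_j)m_n+2k,$$

and $u^{n+1}=(1-M\alpha)u^n+\alpha\sum_jv_j$.

For Algorithm II, we have $u_j=(1-\alpha)u_{j-1}+\alpha v_j$ and $u_M=u^{n+1}$. The same two bounds give, by induction on $j$,

$$u_j\le u^*+m_n\prod_{i\le j}(1-\alpha\phi_i)+2jk .$$

Lemma 3.6 applies at each step because the product term has Lipschitz constant at most $Cm_n\le Lk$, with $L$ independent of $C_3$.

In both cases $u^{n+1}-u^*\le(1-\alpha)m_n+2Mk$. By symmetry and (ii),

$$m_{n+1}\le(1-\alpha/2)\,m_n+C_\beta(n+1)^{-\beta}.$$

Summing this recursion gives $m_n\le C_\beta n^{-\beta}$. The proof of Theorem 3.1 is complete. $\square$

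## 4. A LOWER BOUND

The slow error in this section is a circulation along closed curves that fit in no single subdomain.

Let $d=2$. After a translation, let $\mathcal A=\{a<|x|<b\}$, with $a>0$, be an annulus whose closure lies in $\Omega$. Let $\varphi$ be the polar angle. We assume:

**(H)** For each $j$, there is a Lipschitz function $\varphi_j$ on $\Omega$ with $\nabla\varphi_j=\nabla\varphi$ almost everywhere on $\mathcal A\cap\{\theta_j>0\}$.

This holds, for instance, if all subdomains have diameter less than $a$ and those of one color have disjoint closures. Constants in this section may also depend on $\mathcal A$ and the $\varphi_j$.

**Theorem 4.1.** *Assume (H), and fix Algorithm I or II and $\alpha$. There are $g\in C^\infty(\overline\Omega)$ and $c,C>0$ with the following property. For every sufficiently large $n$, there is a smooth $p^0\in K$ with $\|u^0\|_\infty\le C$ such that, for all choices in (2.1),*

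$$\min\big\{\|u^n-u^*\|_1,\ \|\bar u^n-u^*\|_1,\ \|\tilde u^{k(n)}-u^*\|_1\big\}\ge\frac cn .$$

*Proof.* Choose smooth radial functions $\psi_1,\psi_2,\psi_3$ with values in $[0,1]$ such that:

- $\psi_1\not\equiv0$;
- $\psi_2$ has compact support in $\mathcal A$ and equals $1$ near $\operatorname{supp}\psi_1$;
- $\psi_3$ has compact support in $\Omega\setminus\{0\}$ and equals $1$ on $\mathcal A$.

Choose a smooth $U$ such that $U'$ has compact support in $(a,b)$, vanishes on $\operatorname{supp}\psi_1$, and satisfies $U'\le-|\psi_2'|$. Let $\mathbf e=x/|x|$ and $\mathbf e^\perp=|x|\nabla\varphi$. Define

$$u^*=U(|x|),\qquad p^*=\psi_3\mathbf e,\qquad g=u^*+\lambda\operatorname{div}p^* .$$

For $q\in K$, direct expansion gives

$$D(q)-D(p^*)=\|u(q)-u^*\|^2+2\lambda\int|U'|(1-q\cdot\mathbf e).\tag{4.1}$$

So $p^*$ is a minimizer. For $0<\varepsilon<1$, take

$$p^0=(\psi_3-\varepsilon^2\psi_1^2)\,\mathbf e+\varepsilon\psi_1\mathbf e^\perp\in K .$$

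The field $\psi_1\mathbf e^\perp$ is divergence free. Hence $\|u^0\|_\infty\le C$, and (4.1) gives $\zeta^0\le C\varepsilon^4$. The circulation

$$\Gamma(q)=\int\psi_2\,q\cdot\nabla\varphi$$

satisfies $\Gamma(p^0)=c_1\varepsilon$ with $c_1>0$.

We first show that $\Gamma$ changes slowly. In sweep $k$, (H) and integration by parts give

$$\Gamma(r_j)=-\int\psi_2\varphi_j\operatorname{div}r_j-\int\psi_2'\varphi_j\,r_j\cdot\mathbf e .$$

Both $\theta_jp^k$ and $\theta_jp^k+\alpha r_j$ belong to $K_j$, so

$$\alpha\sum_j|r_j\cdot\mathbf e|\le(1-p^k\cdot\mathbf e)+(1-p^{k+1}\cdot\mathbf e).$$

By (3.4) and (4.1), $|\Gamma(p^{k+1})-\Gamma(p^k)|\le C(\sqrt{\Delta^k}+\zeta^0)$. Since $\sum_k\Delta^k\le\zeta^0$,

$$|\Gamma(p^k)-\Gamma(p^0)|\le C(\sqrt n\,\varepsilon^2+n\varepsilon^4)\qquad(k\le2n).$$

Take $\varepsilon=\eta/\sqrt n$ with a small fixed $\eta>0$. Then $\Gamma(p^k)\ge c_1\varepsilon/2$ for all $k\le2n$.

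Circulation forces an error in the image. Let $W$ be a smooth radial function with $\nabla W=-\psi_2\mathbf e$. For $q\in K$ we have $|q\cdot\mathbf e^\perp|^2\le2(1-q\cdot\mathbf e)$. Therefore

$$\Gamma(q)^2\le C\int\psi_2\,\mathbf e\cdot(p^*-q)=\frac C\lambda\,(W,u(q)-u^*).$$

Thus $(W,u^k-u^*)\ge c/n$ for every $k\le2n$. This proves the bound for $u^n$.

Finally, (3.4) gives $\|\tilde u^k-u^k\|\le C\sqrt{\Delta^k}$. Both the mean of this bound over $n\le k<2n$ and its value at $k(n)$ are at most $C\sqrt{\zeta^0/n}\le Cn^{-3/2}$. The other two bounds follow for large $n$. $\square$

## 5. CONCLUSION

For Lipschitz images on boxes in two and three dimensions, the overlapping DDMs of [8] converge uniformly from any feasible initial field with bounded divergence. The energy decrease of one sweep controls the maximum error of the assembled image. After averaging or selection, the rate is $O(n^{-1}(\log n)^{1/3})$. In the plane, under (H), the power of $n$ is optimal in the worst case over initial guesses.

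The analysis concerns the continuous problem with exact local solves, and it does not track how the constants depend on the overlap. We have not determined whether the logarithm in (3.2) is needed, or whether every individual iterate attains that rate. Maximum-norm estimates for images with jumps are also left open.
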